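# Jumping the Queue: A Short Proof for the Unordered Set Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Kool, van Hoof and Welling (2020) showed that three estimators based on sampling without replacement have the same Rao-Blackwellization, the *unordered set estimator*, and that its policy gradient version stays unbiased with a built-in baseline. We prove these results from one construction: move an item to the front of the random ranking before taking the top $k$. The sum-and-sample weights and the importance weights are then the same ratio of probabilities, conditioned on two different variables, and taking one expectation handles both. The proof needs no integral formula, inclusion–exclusion or sum over orderings. The construction also shows that the gradient estimator never has higher variance than REINFORCE with $k$ independent samples and a leave-one-out baseline.

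## 1 Introduction

Let one item jump the queue! We show that this is enough to analyze the unordered set estimator of Kool et al. (2020), which estimates

$$\mathbb{E}_{x\sim p}[f(x)]=\sum_{x\in D}p(x)f(x)$$

and its gradient from $k$ items sampled without replacement from a discrete distribution $p$.

Their main result is that this estimator is the conditional expectation, given the sampled set, of three others: the single sample estimator, the stochastic sum-and-sample estimator with any number of sampled terms, and the importance-weighted estimator (their Theorems 1, 4, 5 and 6). This is Theorem 1 below. Their Theorem 2, on the built-in baseline, is our Theorem 2. We use none of their lemmas.

**Related work.** In survey sampling, the unordered set estimator is due to Murthy (1957), who obtained it by unordering the estimators of Raj (1956); see also Pathak (1961) and Salehi & Seber (2001). The importance-weighted estimator comes from priority sampling and rank conditioning (Duffield et al., 2007; Cohen & Kaplan, 2008; Vieira, 2017), a technique that Jolly & Xavier (2026) recently applied to best-of-$K$ objectives. Van Krieken et al. (2021) place the gradient estimator in a general framework, referring to Kool et al. for the zero mean of the baseline term. Section 3.4 says which of our steps have precedents.

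## 2 Preliminaries

Let $D$ be finite, with $p(x)>0$ for all $x\in D$, and let $1\le k\le|D|$. Countable domains are covered in Section 3.3. The letter $A$ always denotes a fixed subset of $D$ of size $k$.

**Sampling without replacement.** For $C\subset D$, let $p^{D\setminus C}$ be $p$ renormalized on $D\setminus C$. A random *ranking* $b_1,b_2,\dots$ of $D$ is generated by drawing $b_{j+1}$ from $p^{D\setminus B^j}$, where $B^j=(b_1,\dots,b_j)$. In set operations we treat $B^j$ as a set. The *unordered sample* is $S=\{b_1,\dots,b_k\}$.

For a set $T\subseteq D\setminus C$, we write $p^{D\setminus C}(T)$ for the probability that an unordered sample of size $|T|$ from $p^{D\setminus C}$ equals $T$. This is $1$ if $T$ is empty.

**The Gumbel-Top-$k$ trick.** Let $g_i$, $i\in D$, be independent Gumbel variables with locations $\log p(i)$, so that

$$q(i,a):=P(g_i>a)=1-\exp(-p(i)e^{-a})>0 .$$

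Sorting any fixed set $D\setminus C$ by decreasing $g_i$ gives a ranking sampled without replacement from $p^{D\setminus C}$ (Yellott, 1977). Indeed, the $e^{-g_i}$ are independent exponential clocks with rates $p(i)$. Each rings first with probability proportional to its rate, and by memorylessness the others then start afresh. We generate the ranking of $D$ in this way.

**Leave-one-out ratios.** For $C\subseteq A$ and $s\in A$, put

$$R^{D\setminus C}(A,s)=\frac{p^{D\setminus(C\cup\{s\})}\big(A\setminus(C\cup\{s\})\big)}{p^{D\setminus C}(A\setminus C)} .$$

This equals $1$ if $s\in C$. For $C=\emptyset$ we write $R(A,s)$.

## 3 Methodology

We first interpret the leave-one-out ratios by forcing items into the sample. We then read off the Rao-Blackwellizations and the unbiasedness of the baseline.

### 3.1 The forced sample

**Definition 1.** For $F\subseteq D$ with $|F|\le k$, the *forced sample* $S_F$ consists of $F$ and the $k-|F|$ highest ranked items outside $F$. We write $\pi_A(F)=P(S_F=A)$.

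Thus $S_\emptyset=S$. If $F\not\subseteq A$, then $\pi_A(F)=0$. If $F\subseteq A$, the Gumbel-Top-$k$ trick on $D\setminus F$ gives $\pi_A(F)=p^{D\setminus F}(A\setminus F)>0$. Hence

$$R^{D\setminus C}(A,s)=\frac{\pi_A(C\cup\{s\})}{\pi_A(C)},\qquad\text{and in particular}\qquad R(A,s)=\frac{P(S_{\{s\}}=A)}{P(S=A)} .\tag{1}$$

Items that have already been drawn behave as if they were forced.

**Lemma 1.** *If $j+|F|\le k$, then $P(S_F=A\mid B^j)=\pi_A(B^j\cup F)$.*

*Proof.* Condition on a value of $B^j$, with set of items $C$. There is room in the sample for both $C$ and $F$, so $S_F=S_{C\cup F}$. The latter depends only on the ranking of $D\setminus C$. That ranking is sampled without replacement from $p^{D\setminus C}$ both with the conditioning (by definition) and without it (by the Gumbel-Top-$k$ trick). ∎

### 3.2 Rao-Blackwellization of the three estimators

**The unordered set estimator** is

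$$e^{\mathrm{US}}(S)=\sum_{s\in S}p(s)R(S,s)f(s).$$

**The single sample estimator** is $f(b_1)$. It is unbiased because $b_1\sim p$.

**The stochastic sum-and-sample estimator** has a parameter $1\le m\le k$. It sums the terms in $C=B^{k-m}$ exactly, and applies the unordered set estimator for $p^{D\setminus C}$ to the other $m$ items:

$$
\begin{aligned}
e^{\mathrm{SSAS}}_m&=\sum_{s\in C}p(s)f(s)+\Big(1-\sum_{c\in C}p(c)\Big)\sum_{s\in S\setminus C}p^{D\setminus C}(s)\,R^{D\setminus C}(S,s)f(s)\\
&=\sum_{s\in S}p(s)R^{D\setminus C}(S,s)f(s).
\end{aligned}
$$

For $m=1$ the sum over $S\setminus C$ is just $f(b_k)$, which gives the basic version. (Appendix C.3 of Kool et al. prints $p(s)$ for $p^{D\setminus C}(s)$ in that sum. Their proof uses the normalized form above, and $f\equiv1$ shows that it is the intended one.)

**The importance-weighted estimator** is defined for $k<|D|$. With $\kappa$ the $(k+1)$-th largest of the $g_i$, it is

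$$e^{\mathrm{IW}}=\sum_{s\in S}\frac{p(s)}{q(s,\kappa)}f(s).$$

**Theorem 1** (Kool et al., 2020). *Each of $f(b_1)$, $e^{\mathrm{SSAS}}_m$ and $e^{\mathrm{IW}}$ has conditional expectation $e^{\mathrm{US}}(S)$ given $S$. Consequently all four estimators are unbiased for $\mathbb{E}[f(x)]$, and none has lower variance than $e^{\mathrm{US}}$.*

*Proof.* Fix $A$ and $s\in A$. Call the coefficient of $p(s)f(s)$ in an estimator its *weight*. We must show that each weight has mean $R(A,s)$ given $S=A$.

*Single sample.* The weight is $\mathbf 1\{b_1=s\}/p(s)$. By Bayes' rule and Lemma 1, $P(b_1=s\mid S=A)=p(s)\pi_A(\{s\})/\pi_A(\emptyset)=p(s)R(A,s)$.

For the other two estimators, we find a random variable $Z$ and a function $w\ge0$ such that the weight equals $w(Z)$ on the event $S=A$, and

$$w(Z)\,P(S=A\mid Z)=P(S_{\{s\}}=A\mid Z).\tag{2}$$

This suffices. Taking expectations in (2) gives $\mathbb{E}[w(Z)\mathbf 1\{S=A\}]=P(S_{\{s\}}=A)$, and dividing by $P(S=A)$ gives $R(A,s)$ by (1).

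*Sum-and-sample.* Take $Z=B^{k-m}$. By Lemma 1,

$$P(S=A\mid Z)=\pi_A(Z),\qquad P(S_{\{s\}}=A\mid Z)=\pi_A(Z\cup\{s\}).$$

If $Z\subseteq A$, the second divided by the first is the weight $R^{D\setminus Z}(A,s)$, by (1). Otherwise both vanish, and we set $w(Z)=0$. So (2) holds.

*Importance-weighted.* Take $Z=\max_{i\notin A}g_i$, which equals $\kappa$ when $S=A$. We have $S=A$ exactly when every item of $A$ beats $Z$, and $S_{\{s\}}=A$ exactly when every item of $A\setminus\{s\}$ does. By independence,

$$P(S=A\mid Z)=\prod_{i\in A}q(i,Z),\qquad P(S_{\{s\}}=A\mid Z)=\prod_{i\in A\setminus\{s\}}q(i,Z).$$

So (2) holds with the weight $w(Z)=1/q(s,Z)$.

The last assertion follows because conditional expectation preserves the mean and does not increase the variance. ∎

### 3.3 The policy gradient estimator with baseline

Now let $p=p_\theta$ be differentiable in $\theta$, and write $\nabla$ for $\nabla_\theta$. To handle the baseline, we force two items instead of one.

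**Theorem 2** (Kool et al., 2020). *The estimator $e^{\mathrm{USPG}}(S)=\sum_{s\in S}\nabla p(s)R(S,s)f(s)$ is unbiased for $\nabla\mathbb{E}[f(x)]$. For $k\ge2$, so is*

$$e^{\mathrm{USPGBL}}(S)=\sum_{s\in S}\nabla p(s)R(S,s)\Big(f(s)-\sum_{s'\in S}p(s')R^{D\setminus\{s\}}(S,s')f(s')\Big).$$

*Proof.* The first claim is Theorem 1 applied to the coordinates of $f\,\nabla\log p$, whose mean is $\nabla\mathbb{E}[f(x)]$ (Williams, 1992). For the second, (1) gives, for all $s,s'\in A$, equal or not,

$$P(S=A)\,R(A,s)\,R^{D\setminus\{s\}}(A,s')=P(S_{\{s,s'\}}=A).\tag{3}$$

The right side sums to $1$ over the sets $A$ containing $s$ and $s'$. The subtracted term therefore has expectation

$$\sum_{s,s'\in D}\nabla p(s)\,p(s')f(s')=(\nabla 1)\,\mathbb{E}[f(x)]=0.\qquad∎$$

**The pathwise term.** If $f$ also depends on $\theta$, the gradient has the extra term $\mathbb{E}[\nabla f(x)]$. By Theorem 1, $\sum_{s\in S}p(s)R(S,s)\nabla f(s)$ estimates it without bias.

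**Scope & limitations.** The conditions $k<|D|$ for $e^{\mathrm{IW}}$ and $k\ge2$ for the baseline are implicit in the original, which uses a $(k+1)$-th Gumbel variable and a second draw respectively.

The proofs also apply to countable $D$. Since $\sum_i q(i,a)\le e^{-a}$, almost surely only finitely many $g_i$ exceed any level, so the ranking and the maxima exist. We then need $\mathbb{E}|f(x)|<\infty$. For gradients we also need the usual REINFORCE conditions: $\sum_x\|\nabla p(x)\|(1+|f(x)|)<\infty$, and $\sum_xp(x)$ and $\sum_xp(x)f(x)$ may be differentiated termwise.

We do not address the numerical computation of $R$, or the separate identity of Kool et al. for the biased risk estimator.

### 3.4 Relation to other proofs and estimators

**Relation to the original proof.** The Bayes step for $f(b_1)$ was already one line, and we have kept it. The work in Kool et al. lies in their appendices:

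- For sum-and-sample with $m=1$, they write $P(S=A)$ as an integral and expand it into $2^k$ signed terms. They then prove three lemmas to control the last draw (Appendices B and C.2).
- For $m>1$, they give a further reduction to $m=1$ (Appendix C.3).
- For the importance weights, they derive the conditional density of $\kappa$ and integrate against it (Appendix D.1).
- For the baseline, they derive the conditional law of $b_2$ and recognize a Rao-Blackwellized two-draw sum-and-sample estimator (Appendix E.1).

Here the first three are instances of (2), and the fourth is the fact that the law of $S_{\{s,s'\}}$ has total mass one. We never evaluate $P(S=A)$. The unbiasedness of $e^{\mathrm{SSAS}}_m$ and $e^{\mathrm{IW}}$ also needs no separate proof.

**Relation to Murthy's estimator.** The statements of Theorem 1 for $f(b_1)$ and for $m=1$ go back to Murthy (1957). Summing conditional sample probabilities to one is the textbook proof that his estimator is unbiased (Cochran, 1977), and our proof of Theorem 2 applies that device to pairs. We describe the older survey literature from secondary accounts and recollection, and have not compared its proofs with ours line by line.

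**Relation to rank conditioning.** The closest earlier argument is that of Cohen & Kaplan (2008). Their rank-conditioning and subset-conditioning weights are, in our notation, $p(s)/q(s,\kappa)$ and $p(s)R(S,s)$. Their Lemma 4.4 shows that coarser conditioning averages inverse inclusion probabilities. The importance-weighted case is thus essentially theirs, and the cancellation of one factor $q$ also occurs inside the integral of Kool et al. Averaging a likelihood ratio, as we do after (2), is standard. Our contribution is to put $S$ and $S_F$ on one ranking, which exhibits the sum-and-sample weights, for every $m$, as the same ratio as the importance weights.

**Relation to REINFORCE with replacement.** For independent $x_1,\dots,x_k\sim p$ with $k\ge2$, REINFORCE with a leave-one-out baseline is

$$e^{\mathrm{RFWR}}=\frac1{k(k-1)}\sum_{i\ne j}\nabla\log p(x_i)\big(f(x_i)-f(x_j)\big).$$

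Kool et al. regard their estimator as its without-replacement analogue and compare the variances experimentally. Forcing the $x_i$ into the sample turns the analogy into a fourth Rao-Blackwellization. This addition is not needed for Theorems 1 and 2.

**Theorem 3.** *Let $x_1,\dots,x_k$ be independent of the ranking, and put $S'=S_{\{x_1,\dots,x_k\}}$. Then $S'$ has the law of $S$, and $\mathbb{E}[e^{\mathrm{RFWR}}\mid S']=e^{\mathrm{USPGBL}}(S')$. Hence, in every direction, the variance of $e^{\mathrm{USPGBL}}$ is at most that of $e^{\mathrm{RFWR}}$.*

*Proof.* Averaging Lemma 1 with $j=1$ over $b_1$ gives $\sum_xp(x)\pi_A(F\cup\{x\})=\pi_A(F)$ for $|F|<k$. We can therefore average out the draws one at a time from $P(S'=A\mid x_1,\dots,x_k)=\pi_A(\{x_1,\dots,x_k\})$. This gives $P(S'=A)=\pi_A(\emptyset)$ and, for $i\neq j$,

$$P(x_i=s,\,S'=A)=p(s)\pi_A(\{s\}),\qquad P(x_i=s,\,x_j=s',\,S'=A)=p(s)p(s')\pi_A(\{s,s'\}).$$

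Dividing by $\pi_A(\emptyset)$ and using (1) and (3), each term $\nabla\log p(x_i)(f(x_i)-f(x_j))$ has mean $e^{\mathrm{USPGBL}}(A)$ given $S'=A$. So does their average. ∎

For estimating means, conditioning repeated draws on the distinct items is classical (Raj & Khamis, 1958; Pathak, 1964). Li et al. (2026) use a pairwise form of $e^{\mathrm{RFWR}}$ to correct for dependent samples. We do not know of an earlier statement of Theorem 3.

## 4 Discussion

The leave-one-out ratio measures how much more likely a set becomes when one of its items jumps the queue. Measured given the first $k-m$ draws, this ratio is the sum-and-sample weight. Measured given the best Gumbel variable outside the set, it is the importance weight. Rao-Blackwellization averages out that extra information, which is why the two estimators lead to the same result. Forcing two items gives the baseline, and forcing $k$ independent draws shows that the resulting gradient estimator has no more variance than its with-replacement counterpart.
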